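\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bmmpp}{\mathit{BMMPP}}
\newcommand{\mmpp}{\mathit{MMPP}}
\newcommand{\map}{\mathit{MAP}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{A short proof of the moments characterization of the two-state Batch Markov modulated Poisson process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yera, Lillo and Ram\'irez-Cobo showed that the two-state Batch Markov modulated Poisson process with batches of size at most $K$, the $\bmmpp_2(K)$, is determined by $2K+2$ moments of its inter-event times and batch sizes. Their proof rests on the canonical form of two-state Markovian arrival processes. This note gives a direct proof for all $K$ at once. By detailed balance, the moments yield a quadratic equation whose roots are the mean times to the next event from the two states. Every rate then follows from a linear equation. The proof requires the two states to have different event rates. This condition, which is tacit in the original argument, is shown to be necessary.
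\end{abstract}

\begin{keyword}
Markov modulated Poisson process ($\mmpp$) \sep Batch arrivals \sep Identifiability \sep Moments matching method \sep Reversibility
\end{keyword}
\end{frontmatter}

\section{Introduction}

This work concerns the recovery of a two-state Batch Markov modulated Poisson process, or $\bmmpp_2(K)$, from finitely many moments. In this process a hidden Markov chain controls both the rate at which events occur and the distribution of their sizes, which lie in $\{1,\ldots,K\}$. It is a special case of the batch Markovian arrival process \citep{Luca91} and has $2K+2$ parameters. \citet[Theorems 1 and 2]{Yera19} showed that these are determined by as many moments: three moments of the inter-event time, its first-lag autocorrelation, and two moments for each batch size $k<K$.

Their proof starts from the theorem of \citet{Bod08} that four moments determine the canonical form of a two-state Markovian arrival process ($\map_2$). One lemma carries the $\mmpp_2$ to that form by a similarity transform involving radicals, and a second lemma inverts the transform. The batch moments are then expanded as rational functions of the rates and solved for $K=2$, and the general case is reduced to that one.

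Several other works are closely related. \citet{Kang95} fit the $\mmpp_2$ through its correlated inter-event times. \citet{Heindl06} invert the moments of acyclic $\map_2$s, and \citet{Telek07} recover a non-redundant $\map$ of any order from moments, up to similarity. For processes with marks, which include batches, see \citet{Buch10} and especially \citet{San13}, who fit the marks of an acyclic $\map_2$ in canonical form from forward and backward moments. The marked $\mmpp_2$ is fitted from counts by \citet{Cas16}.

The contribution of this note is a proof that uses no canonical form, no similarity transform and no earlier characterization theorem. Its only input is the density that defines the process. The idea is to take as unknowns the mean times $h_1,h_2$ to the next event from the two states. The four inter-event moments give the averages of $h_i$ and $h_i^2$ under two distributions on the states, the time-stationary one and the event-stationary one. They therefore give two points on the chord joining $(h_1,h_1^2)$ to $(h_2,h_2^2)$, and the line through these points cuts the parabola exactly at $h_1$ and $h_2$.

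The tools are classical. Locating atoms by averaging the polynomial that vanishes on them is the idea of Prony's method, and the symmetry supplied by detailed balance is standard \citep{Kelly79}. The relation between the two stationary distributions, and the fact that the coefficient of variation of an $\mmpp_2$ exceeds one exactly when its event rates differ, can be found in \citet{Asan22}. Obtaining the batch rates from two linear equations per size is also the last step of \citet{Yera19}. What appears to be new is the use of $h_1,h_2$ and the chord in place of the canonical form.

Section \ref{sec:desc} fixes the notation. Section \ref{sec:char} proves the characterization for distinct event rates and shows that it is false for equal ones. Section \ref{sec:num} applies the resulting formulas to an example, and Section \ref{sec:concl} concludes.

\section{Description of the process and its moments}\label{sec:desc}

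A $\bmmpp_2(K)$ is represented by the rate matrices $\mathcal{B}_K=\{\bD_0,\ldots,\bD_K\}$, where
\[
\bD_0=\begin{pmatrix}-y-a_1 & y\\ r & -r-a_2\end{pmatrix},\qquad
\bD_k=\begin{pmatrix}w_k&0\\0&q_k\end{pmatrix},\quad 1\le k\le K.
\]
Here $w_k,q_k\ge0$ are the rates of batches of size $k$ in states $1$ and $2$. The \emph{event rates} $a_1=\sum_k w_k$ and $a_2=\sum_k q_k$ are not both zero. As usual, the hidden chain is irreducible, that is, $y,r>0$ (see Remark \ref{rem:red} for the other cases). As in \citet{Yera19}, the states are labeled so that $a_1\le a_2$.

Let $\be=(1,1)^\top$ and $\bD=\sum_{k\ge1}\bD_k=\diag(a_1,a_2)$. The hidden chain has generator $\bD_0+\bD$. Its stationary distributions in continuous time and at events are, respectively,
\[
\bpi=\frac{(r,y)}{r+y},\qquad
\bphi=\frac{\bpi\bD}{\lambda^\star},\qquad\text{where }\lambda^\star=\pi_1a_1+\pi_2a_2 .
\]
The matrix $\bD_0$ is stable, since it has negative trace and determinant $\Delta=a_1a_2+ra_1+ya_2>0$. Write
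\begin{equation}\label{eq:M}
\bM=(-\bD_0)^{-1}=\frac1\Delta\begin{pmatrix}r+a_2&y\\ r&y+a_1\end{pmatrix}.
\end{equation}

\subsection{Moments of the inter-event times and batch sizes}

Let $T_n$ be the $n$-th inter-event time and $B_n$ the size of the batch that ends it. In the stationary process, $(T_1,B_1,\ldots,T_n,B_n)$ has density
\[
\bphi\,e^{\bD_0t_1}\bD_{k_1}\cdots e^{\bD_0t_n}\bD_{k_n}\be .
\]
Integrating, with $\int_0^\infty t^je^{\bD_0t}\,dt=j!\,\bM^{j+1}$ and $\bM\bD\be=\be$, gives
\begin{equation}\label{eq:mom}
\begin{aligned}
\mu_j&=E[T_1^j]=j!\,\bphi\bM^j\be, &\qquad \nu&=E[T_1T_2]=\bphi\bM^2\bD\bM\be,\\
p_k&=P(B_1=k)=\bphi\bM\bD_k\be, &\qquad \theta_k&=E[T_1\mathbf 1_{\{B_1=k\}}]=\bphi\bM^2\bD_k\be .
\end{aligned}
\end{equation}

The $2K+2$ moments of \citet{Yera19} are
\begin{equation}\label{eq:set}
\left\{\mu_1,\mu_2,\mu_3,\rho_T(1),\beta_1^{(1)},\eta^{(1)},\ldots,\beta_1^{(K-1)},\eta^{(K-1)}\right\}.
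\end{equation}
Here $\rho_T(1)$ is the correlation of $T_1$ and $T_2$, while $\beta_1^{(k)}=E[B^{(k)}]$ and $\eta^{(k)}=E[T_1B^{(k)}]$, where $B^{(k)}$ equals $1$ if $B_1=k$ and $2$ otherwise. By these definitions,
\[
\nu=\mu_1^2+\rho_T(1)(\mu_2-\mu_1^2),\qquad p_k=2-\beta_1^{(k)},\qquad \theta_k=2\mu_1-\eta^{(k)} .
\]
Since $\sum_kp_k=1$ and $\sum_k\theta_k=\mu_1$, the moments \eqref{eq:set} determine $\nu$ and all of $p_1,\theta_1,\ldots,p_K,\theta_K$. They also determine
\[
m_1=\frac{\mu_2}{2\mu_1},\qquad m_2=\frac{\mu_3}{6\mu_1}.
\]

\section{Moments characterization}\label{sec:char}

The moments are first written as averages over the two states. These expressions are then inverted, and the case of equal event rates is treated last.

\subsection{The mean times to the next event}

The mean time to the next event from state $i$ is the $i$-th entry of
\begin{equation}\label{eq:h}
\bh=\bM\be=\frac1\Delta\begin{pmatrix}r+y+a_2\\ r+y+a_1\end{pmatrix}.
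\end{equation}

\begin{lemma}\label{lem}
For every $\bmmpp_2(K)$ and every $1\le k\le K$,
\begin{align}
\phi_1h_1+\phi_2h_2&=\mu_1, & \phi_1h_1^2+\phi_2h_2^2&=\nu,\label{eq:phi}\\
\pi_1h_1+\pi_2h_2&=m_1, & \pi_1h_1^2+\pi_2h_2^2&=m_2,\label{eq:pi}\\
\pi_1w_k+\pi_2q_k&=p_k/\mu_1, & \pi_1h_1w_k+\pi_2h_2q_k&=\theta_k/\mu_1.\label{eq:batch}
\end{align}
\end{lemma}

\begin{proof}
Stationarity gives $\bpi\bD=-\bpi\bD_0$, so $\bphi\bM=\bpi/\lambda^\star$. Multiplying by $\be$ shows that $\mu_1=\bphi\bh=1/\lambda^\star$. Since $\pi_1y=\pi_2r$, equation \eqref{eq:M} gives $\pi_iM_{ij}=\pi_jM_{ji}$, and summing over $i$ yields $(\bpi\bM)_j=\pi_jh_j$. Hence, for every column vector $\bv$,
\[
\bphi\bM\bv=\mu_1\sum_i\pi_iv_i,\qquad \bphi\bM^2\bv=\mu_1\sum_i\pi_ih_iv_i .
\]
Compare with \eqref{eq:mom}. The choice $\bv=\bh$ gives \eqref{eq:pi}, and $\bv=\bD_k\be$ gives \eqref{eq:batch}. The choice $\bv=\bD\bh$ gives $\nu=\mu_1\sum_i\pi_ia_ih_i^2=\sum_i\phi_ih_i^2$, which completes \eqref{eq:phi}.
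\end{proof}

\subsection{Moments characterization for distinct event rates}

\begin{theorem}\label{thm}
Let $K\ge1$, and let $\mathcal B_K$ represent a $\bmmpp_2(K)$ with $a_1\ne a_2$. Then $\mathcal B_K$ is the only representation of a $\bmmpp_2(K)$ with its moments \eqref{eq:set}. It is recovered from them by formulas \eqref{eq:quad}--\eqref{eq:yr} below.
\end{theorem}

\begin{proof}
By Lemma \ref{lem}, $m_1-\mu_1=(\pi_1-\phi_1)(h_1-h_2)$, where
\[
\pi_1-\phi_1=\frac{\pi_1\pi_2(a_2-a_1)}{\lambda^\star},\qquad h_1-h_2=\frac{a_2-a_1}{\Delta}.
\]
So $a_1<a_2$ if and only if $m_1>\mu_1$. Every representation with the given moments therefore has $a_1<a_2$ and $h_1>h_2$, and it suffices to express the rates of such a representation in terms of its moments.

Put $s=h_1+h_2$ and $c=h_1h_2$, so that $h_i^2=sh_i-c$ for $i=1,2$. Averaging this identity under $\bphi$ and under $\bpi$ gives $\nu=s\mu_1-c$ and $m_2=sm_1-c$. Thus $h_1>h_2$ are the roots of
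\begin{equation}\label{eq:quad}
z^2-sz+c=0,\qquad s=\frac{m_2-\nu}{m_1-\mu_1},\qquad c=s\mu_1-\nu .
\end{equation}
By \eqref{eq:pi}, $m_1-h_2=\pi_1(h_1-h_2)>0$ and $h_1-m_1=\pi_2(h_1-h_2)>0$. Solving \eqref{eq:batch} then gives
\begin{equation}\label{eq:wq}
w_k=\frac{\theta_k-h_2p_k}{\mu_1(m_1-h_2)},\qquad
q_k=\frac{h_1p_k-\theta_k}{\mu_1(h_1-m_1)},\qquad 1\le k\le K,
\end{equation}
and hence $a_1=\sum_kw_k$ and $a_2=\sum_kq_k$. Finally, the two rows of $-\bD_0\bh=\be$ give
\begin{equation}\label{eq:yr}
y=\frac{1-a_1h_1}{h_1-h_2},\qquad r=\frac{a_2h_2-1}{h_1-h_2}.
\end{equation}
All the entries of $\bD_0,\ldots,\bD_K$ are now determined.
\end{proof}

\subsection{The case of equal event rates}

The condition $a_1\ne a_2$ does not appear in the statements of \citet{Yera19}, but their formulas for the batch rates divide by $y(a_1-a_2)$ and $r(a_1-a_2)$. The next result shows that it cannot be dropped. Theorem \ref{thm} thus covers every process for which the characterization is true.

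\begin{proposition}\label{prop}
If $a_1=a_2$, then infinitely many representations have the same moments \eqref{eq:set} as $\mathcal B_K$. For every $K\ge2$, such representations can define processes with different laws.
\end{proposition}

\begin{proof}
If $a_1=a_2=a$, then $\bphi=\bpi$, and $h_1=h_2=1/a$ by \eqref{eq:h}. Multiplying $y$ and $r$ by a common positive factor changes none of $\bpi,\bphi,\bh,w_k,q_k$. By Lemma \ref{lem}, it changes none of the moments.

For the second claim, take $y=r=t>0$, $\bD_1=\diag(1,0)$, $\bD_K=\diag(0,1)$, and $\bD_k=\boldsymbol 0$ for $1<k<K$. The moments \eqref{eq:set} do not depend on $t$, whereas
\[
P(B_1=B_2=1)=\bphi\bM\bD_1\bM\bD_1\be=\frac{M_{11}}2=\frac{1+t}{2(1+2t)}
\]
is strictly decreasing in $t$.
\end{proof}

\begin{remark}\label{rem:red}
Nothing is lost by assuming irreducibility. If exactly one of $y,r$ is zero, the stationary process never visits one of the states, so the rates of that state cannot be recovered. If $y=r=0$, the rates do not define $\bpi$. In that case, for $0<a_1<a_2$ and any prescribed $\bpi$ with positive entries, Lemma \ref{lem} and formulas \eqref{eq:quad}--\eqref{eq:yr} hold with the same proofs.
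\end{remark}

\section{Numerical illustration}\label{sec:num}

The first process simulated by \citet{Yera19} is the $\bmmpp_2(2)$ with
\[
\bD_0=\begin{pmatrix}-5&2\\5&-10\end{pmatrix},\qquad \bD_1=\diag(1,2),\qquad \bD_2=\diag(2,3).
\]
Its exact moments \eqref{eq:set} are $0.28$, $0.16$, $0.138$, $1/136$, $1.64$ and $0.46$. They give
\[
\nu=0.079,\quad m_1=\tfrac27,\quad m_2=\tfrac{23}{280},\quad (p_1,p_2)=(0.36,0.64),\quad (\theta_1,\theta_2)=(0.1,0.18).
\]
Equation \eqref{eq:quad} reads $z^2-0.55z+0.075=0$, so $h_1=0.3$ and $h_2=0.25$. Then \eqref{eq:wq} returns $(w_1,q_1)=(1,2)$ and $(w_2,q_2)=(2,3)$, and \eqref{eq:yr} returns $y=2$ and $r=5$.

The same formulas can be applied to empirical moments. If some process with distinct event rates matches those moments exactly, the formulas find it without numerical optimization. Otherwise a constrained fit, such as that of \citet{Yera19}, is still needed.

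\section{Conclusions}\label{sec:concl}

The moments \eqref{eq:set} characterize a $\bmmpp_2(K)$ exactly when its event rates differ, or equivalently when $\mu_2>2\mu_1^2$. In terms of the mean times to the next event, the inversion consists of one quadratic equation followed by linear ones.

The proof uses the number of states in two ways. Every irreducible two-state chain is reversible, which gives Lemma \ref{lem}, and two equations suffice for each pair of unknowns in Theorem \ref{thm}. Neither holds in general with three or more states, and the question raised by \citet{Yera19} for that case is not addressed here.

\end{document}
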